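\documentclass[11pt, a4paper]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\DTIME}{\mathsf{DTIME}}
\newcommand{\stack}{Stackelberg network pricing}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Planar Stackelberg Network Pricing is Hard to Approximate\\ Within Any Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\stack}, a leader puts nonnegative tariffs on $m$ given arcs of a network and collects
those that lie on the shortest $st$-path bought by a single follower. The problem can be
approximated within $O(\log m)$, and the best published lower bound is $2-\epsilon$.
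We prove that every constant ratio is $\NP$-hard to achieve, even when the network is planar.
Moreover, for some $\beta>0$, planar instances cannot be approximated within $(\log m)^{\beta}$
in polynomial time unless $\NP\subseteq\DTIME(n^{O(\log n)})$. Both results hold for directed
networks (with cycles allowed) and for undirected networks of maximum degree $3$.
\end{abstract}

\section{Introduction}

A {\em leader} controls some of the roads of a network and may charge for their use.
A {\em follower} sees the charges and travels from $s$ to $t$ as cheaply as possible.
The leader wants to be paid as much as she can. This is the {\it \stack} problem:

\begin{itemize}
\item[] {\bf INSTANCE:} a directed graph with nonnegative arc costs $c$, two distinct
vertices $s$ and $t$, and a set $T$ of $m$ {\it tariff arcs}.
\item[] {\bf SOLUTION:} tariffs $d:T\to\mathbb{R}_{+}$, together with an $st$-path $P$ that is
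shortest for the lengths $c+d$ (where $d=0$ outside $T$).
\item[] {\bf OBJECTIVE:} maximize the revenue $d(P)$.
\end{itemize}

As usual, we require that some $st$-path avoids $T$, so that the optimum $\OPT$ is finite.
The formulation also follows the usual convention that ties are broken in favor of the leader.
In the undirected version of the problem, an edge has one cost and one tariff, which apply in
both directions.

The model goes back to Labb\'e, Marcotte, and Savard~\cite{LMS98}. Roch, Savard, and
Marcotte~\cite{RSM05} showed that the problem is strongly $\NP$-hard and gave an algorithm with
ratio $\frac12\log_2 m+1$. Joret~\cite{J11} proved $\APX$-hardness, and Briest, Chalermsook,
Khanna, Laekhanukit, and Nanongkai~\cite{BCKLN10} raised the lower bound to $2-\epsilon$.
Briest and Khanna~\cite{BK09} asked for a super-constant lower bound, and also for an
interesting class of graphs on which a constant ratio is possible.

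For a problem about roads, planar graphs are the first class to try. The reductions
of~\cite{J11,BCKLN10} are far from planar, since they join conflicting gadgets by long arcs
and so contain the constraint graph of a hard-to-approximate formula. Starting from a planar
formula would not give a gap, because planar maximum satisfiability has an approximation
scheme, by the method of Baker~\cite{B94}. We show that planar networks are nevertheless hard.

\begin{theorem}
\label{th-main}
For planar instances of {\stack}, the following holds.
\begin{enumerate}[(i)]
\item It is $\NP$-hard to approximate the optimum within any constant ratio.
\item For some $\beta>0$, no polynomial-time algorithm achieves the ratio $(\log m)^{\beta}$,
unless $\NP\subseteq\DTIME(n^{O(\log n)})$.
\end{enumerate}
The same is true for undirected planar instances of maximum degree $3$.
\end{theorem}

Under the assumption in (ii), the logarithmic ratio of~\cite{RSM05} is thus optimal up to the
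exponent, already in the plane. We know of no earlier constant-factor lower bound for the
planar problem with one follower and nonnegative tariffs. Our $\beta$ is small, and our
directed instances have cycles; we make no claim about acyclic planar networks.

The idea is to let information travel along the follower's path itself. A profitable path
sweeps back and forth across a family of disjoint toll-free roads, one for each constraint.
The distances traveled between successive sweeps spell out a word. Every road sees the same
word, and offers a shortcut unless the word fits the spacing of its junctions. In this way all
constraints test one solution, although no two roads cross. This gives a small constant gap in
an auxiliary problem where the tariffs are capped. We amplify the gap by a product, and then
enforce the caps with a planar gadget.

We end this introduction with other related work, including the sources of several
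ingredients. The gadget is modeled on the recursive tight examples of Roch
{\it et al.}~\cite{RSM05}, and the product on the self-improvement argument of Karger, Motwani,
and Ramkumar~\cite{KMR97} for longest paths. The test performed by a road adapts a reduction of
Jiang and Li~\cite{JL95} to the longest common subsequence problem. Replacing their letters by
words over a small alphabet is an idea of Bhangale, Chakraborty, and Kumar~\cite{BCK20}. As
in~\cite{J11}, it is essential that conflicting objects be placed far apart. Beyond shortest
paths, Briest, Hoefer, and Krysta~\cite{BHK12} obtained a logarithmic ratio for a general class
of single-follower pricing games. When the follower buys a minimum spanning tree, the problem is
$\APX$-hard~\cite{CDFJLNW11} and remains $\NP$-hard on planar graphs~\cite{CDFJNW13}.

\section{The Proof}

Until the last step of the proof, graphs are undirected and may have parallel edges.
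Paths are simple. Edges outside $T$ are called {\sl fixed}, and $F$ is the set of fixed edges.
A graph with two terminals is {\sl $st$-planar} if it stays planar when an edge joining the
terminals is added. This property is preserved when an edge is replaced by an $st$-planar graph.
We often use that subpaths of shortest paths are shortest, and also that
\begin{equation}
\label{eq-lower}
\text{a shortest path remains shortest when the lengths of its own edges are lowered.}
\end{equation}

A {\sl prize network} $\cN$ is an instance with integer costs in which every edge $e$ also has
an integer {\sl prize} $w(e)\ge 0$, with $w=0$ on $F$. We write $U(\cN)$ for the minimum cost
of an $st$-path in $F$, and assume $U(\cN)\geq 1$. An $st$-path $P$ is {\sl valid} if it is a
shortest $st$-path of the subgraph $F\cup P$ for the lengths $c$. It is {\sl payable} if it is a
shortest $st$-path of $F\cup P$ for the lengths $c+w$. In the latter case,
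$(c+w)(P)\le U(\cN)$. Let
$$
\lo(\cN):=\max\{w(P): P \text{ payable}\},\qquad
\hi(\cN):=\max\{w(P): P \text{ valid}\}.
$$

Theorem~\ref{th-main} relies on three lemmas. The first one turns prizes into revenue.

\begin{lemma}
\label{lem-gate}
Let $\cN$ be an $st$-planar prize network with $\sigma$ edges, let $U:=U(\cN)$, and let
$a\ge1$ be an integer. There is an $st$-planar instance of {\stack} with $(2\sigma U)^{O(a)}$
edges, computable in time polynomial in its size, such that
$$
\sigma\cdot\lo(\cN)\le \OPT\le \sigma\left(\hi(\cN)+2+\frac{2U}{a}\right).
$$
\end{lemma}

\begin{proof}
We first build a {\sl gate}, which the leader can open or close but from which she can earn
little. Let $g$ be the least integer with $2^{g}>\sigma U+1$, let $J:=ag$, and let
$x_j:=2^{\lfloor j/a\rfloor}$. Then
\begin{equation}
\label{eq-sum}
x_0+\dots+x_{i-1}\ge a(x_i-1)\qquad\text{for } 0\le i\le J.
\end{equation}
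Let $\Gamma_J$ be a single tariff edge of cost $0$. For $0\le j<J$, obtain $\Gamma_j$ from a
path $v_0v_1v_2v_3$ by replacing each of its three edges with a copy of $\Gamma_{j+1}$, and
adding fixed edges $v_0v_2$ and $v_1v_3$ of cost $x_j$. The terminals are $v_0$ and $v_3$.
The gate is $\Gamma_0$. It is $st$-planar and has $O(3^{J})=(2\sigma U)^{O(a)}$ edges. By
induction, some path between its terminals has cost $0$, and every such path uses a tariff edge.

Fix any tariffs, and let $Q$ be a shortest path between the terminals of $\Gamma_j$. We claim
that, for some $i\in\{j,\dots,J\}$, we have $c(Q)\ge x_j+\dots+x_{i-1}$ and, if $i<J$, also
$d(Q)\le 2x_i$. This is trivial for $j=J$, so let $j<J$. If $Q$ uses neither of the two added
edges, then its subpaths from $v_0$ to $v_2$ and from $v_1$ to $v_3$ cover $Q$, and each has
length at most $x_j$. We can then take $i=j$. Otherwise $Q$ follows one of the routes
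$v_0v_1v_3$, $v_0v_2v_3$, $v_0v_2v_1v_3$. It pays at least $x_j$ on the added edges and
traverses exactly one copy of $\Gamma_{j+1}$, so the claim follows by induction.

For $j=0$, the case $i=J$ gives $c(Q)>\sigma U$, by~\eqref{eq-sum}. Using~\eqref{eq-sum} again,
every shortest path $Q$ through the gate with $c(Q)\le\sigma U$ therefore satisfies
\begin{equation}
\label{eq-gate}
d(Q)\le 2+\frac{2c(Q)}{a}.
\end{equation}

Now multiply the costs of the fixed edges of $\cN$ by $\sigma$. Replace each tariff edge $e$ by
a gadget made of two parallel edges followed by a gate. One of the parallel edges is a tariff
edge of cost $\sigma c(e)$, and the other is a fixed edge of cost $\sigma(c(e)+w(e))$.

Let $P$ be payable. For $e\in P\cap T$, put tariff $\sigma w(e)$ on the first tariff edge of
the gadget and tariff $0$ throughout its gate. Set all other tariffs to $\sigma U+1$. A path
through the gadget of an edge outside $P$ then has length more than $\sigma U$, and the distance
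across the gadget of $e\in P\cap T$ is $\sigma(c(e)+w(e))$. Hence $P$ lifts to a shortest
$st$-path with revenue $\sigma w(P)$. This proves the lower bound.

Conversely, let $(d,P')$ be any solution, and let $P$ be the $st$-path of $\cN$ obtained by
shrinking each gadget back to an edge. Give each edge $e$ of $P$ the length of the
corresponding part of $P'$, which is at least $\sigma c(e)$, and give each other fixed edge its
scaled cost. Every $st$-path of $F\cup P$ lifts to a path of the same length, so $P$ is shortest
in $F\cup P$. By~\eqref{eq-lower}, $P$ is valid. The parallel fixed edges limit the revenue
outside the gates to $\sigma w(P)\le\sigma\cdot\hi(\cN)$. Finally, $P'$ has length at most
$\sigma U$ and traverses at most $\sigma$ gates. By~\eqref{eq-gate}, these yield at most
$2\sigma+2\sigma U/a$ in total.
\end{proof}

The second lemma amplifies gaps.

\begin{lemma}
\label{lem-product}
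Given $st$-planar prize networks $\cN$ and $\cN'$ with $\sigma$ and $\sigma'$ edges, one can
compute in polynomial time an $st$-planar prize network $\cN''$ with at most
$\sigma(\sigma'+1)$ edges such that
$$
U(\cN'')=U(\cN)\,U(\cN'),\qquad
\lo(\cN'')\ge\lo(\cN)\,\lo(\cN'),\qquad
\hi(\cN'')\le\hi(\cN)\,\hi(\cN').
$$
\end{lemma}

\begin{proof}
Write $c$ and $w$ for the costs and prizes of $\cN$, and let $U':=U(\cN')$. Multiply all costs
of $\cN$ by $U'$. Replace each edge $e$ with $w(e)>0$ by a gadget made of a tariff edge of cost
$U'c(e)$ and prize $0$, followed by a copy of $\cN'$ whose costs and prizes are multiplied by
$w(e)$. No path of fixed edges traverses a gadget, which gives the value of $U(\cN'')$.

Let $P$ and $P'$ be payable in $\cN$ and $\cN'$. Following $P$, and using $P'$ in each copy
met on the way, gives a path $P''$ whose prize is the product of those of $P$ and $P'$.
Consider the subgraph formed by $P''$ and the fixed edges of $\cN''$, with cost plus prize as
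length. Only gadgets of edges $e\in P$ can be traversed in it. In each of these, $P''$ takes a
shortest route, of length at most $U'c(e)+w(e)U'$. Since $P$ is payable, it follows
from~\eqref{eq-lower} that $P''$ is payable.

Now let $P''$ be any valid path of $\cN''$. As in the previous proof, shrinking the gadgets
gives a valid path $P$ of $\cN$. The part of $P''$ in the copy belonging to an edge $e$ is a
valid path of that copy, so its prize is at most $w(e)\cdot\hi(\cN')$. Summing over $e\in P$
proves the last inequality.
\end{proof}

The third lemma encodes stable sets by the spacing of points on a line. A {\sl ruler} is a
sequence of intervals of positive integer lengths, called {\sl cells}, laid end to end starting
from $0$. The endpoints of the cells are its {\sl marks}. A set $A$ of cells of one ruler
{\sl fits} in another ruler $Y$ if each $e\in A$ can be given a set of consecutive cells of $Y$,
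of total length at least half the length of $e$, so that these sets are disjoint and appear in
the same order as the cells of $A$. We then say that $e$ {\sl owns} the cells given to it.

Fix a constant $\epsilon\in(0,1)$, and let $G$ be a graph with vertex set $\{1,\dots,n\}$,
where $n\ge2$. Put
$$
M:=\lceil 4710/\epsilon\rceil,\qquad L:=16M^{2},\qquad R:=M^{L},\qquad
r:=\lceil\log_2 n\rceil,\qquad B:=MrR.
$$
Note that $M$, $L$, and $R$ are constants. Choose words $C_1,\dots,C_n$ of length $Mr$ over
the alphabet $\{1,\dots,L\}$, no two of which have a common subsequence of length $r$. This can
be done greedily, as in~\cite{SZ99}. Indeed, each chosen word rules out at most
$$
\binom{Mr}{r}^{2}L^{Mr-r}\le\left(\frac{\mathrm{e}^{2}M^{2}}{L}\right)^{r}L^{Mr}
\le\frac{L^{Mr}}{n}
$$
of the $L^{Mr}=n^{O(1)}$ candidates.

Represent a letter $z$ by a {\sl run} of $2M^{L-z}$ cells, each of {\sl weight} $M^{z}$ and
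length $M^{2z}$. The length of such a cell is thus the square of its weight, and every run has
weight $2R$. We write $\omega(A)$ for the total weight of a set $A$ of cells. The {\sl block}
$Z_i$ is the concatenation of the runs representing the letters of $C_i$, and $X$ is the ruler
$Z_1Z_2\cdots Z_n$. Each block has weight $2B$. Since no cell weighs more than $R$, the length
$N$ of $X$ satisfies
\begin{equation}
\label{eq-N}
N\le 2nBR.
\end{equation}
The first, third, fifth, \dots\ cells of $X$ are called {\sl odd}. Every odd cell is followed
by a cell of the same length. The odd cells of a run have total weight $R$, and those of a block
have total weight $B$.

For each edge $uv$ of $G$ with $u<v$, let $Y_{uv}$ be the ruler made of two consecutive copies
of $X$, called its {\sl halves}, with two changes. In the first half the block $Z_u$ is merged
into a single cell of the same total length, and in the second half the same is done to $Z_v$.
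A merged cell is given weight $2B$.

\begin{lemma}
\label{lem-ruler}
Suppose that $|u-v|\ge n/168$ for every edge $uv$ of $G$. If a set $A$ of odd cells of $X$ fits
in every ruler $Y_{uv}$, then
$$
\omega(A)\le(\alpha(G)+\epsilon n)B,
$$
where $\alpha(G)$ is the maximum size of a stable set of $G$.
\end{lemma}

\begin{proof}
For an interval $I$ of $\{1,\dots,n\}$, let $A_I$ be the set of cells of $A$ in the blocks
$Z_i$ with $i\in I$. Call $I$ {\sl sparse} if $\omega(A_I)\le\epsilon|I|B/2$. It is enough to
show that every edge of $G$ has an endpoint in a sparse interval. Indeed, the vertices lying in
no sparse interval then form a stable set, so their blocks contribute at most $\alpha(G)B$ to
$\omega(A)$. A minimal family of sparse intervals covering the remaining vertices covers each
vertex at most twice, so the remaining blocks contribute at most $\epsilon nB$.

Fix an edge $uv$ with $u<v$, and a way of fitting $A$ in $Y_{uv}$. Say that $i$ is
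{\sl aligned} in a half if some cell of $A$ in $Z_i$ owns an unmerged cell of the copy of $Z_i$
in that half. Thus $u$ is not aligned in the first half, and $v$ is not aligned in the second.

\begin{claim}
\label{claim-sparse}
Let $I$ be an interval, no element of which is aligned in either half. If the cells owned by
$A_I$ lie in $p\le336|I|$ consecutive blocks of $Y_{uv}$, then $I$ is sparse.
\end{claim}

\begin{proof}
If $e\in A_I$ owns an unmerged cell of the same weight as $e$, choose one such cell and call it
the {\sl mate} of $e$.

Suppose that $e$ has weight $x$ and no mate. Then it owns cells of total weight at least
$Mx/2$. This is clear if it owns a merged cell or a heavier cell, as such a cell weighs at least
$Mx$. Otherwise, the weights of its cells are at most $x/M$ and their squares sum to at least
$x^{2}/2$, which gives the same conclusion. The $p$ blocks have total weight $2pB$, so the
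cells of $A_I$ without a mate have total weight at most $4pB/M$.

To each cell with a mate, associate the pair formed by its block and the block of its mate.
These pairs are nondecreasing in both coordinates, so at most $|I|+p$ different pairs occur.
Fix one of them. It consists of some $Z_i$ and a copy of some $Z_j$, and $j\ne i$ because $i$
is not aligned. To each cell with this pair of blocks, associate in the same way a pair of runs;
the two runs represent the same letter. Take a maximal family of these pairs in which no two
share a first or a second coordinate. It is increasing in both coordinates, so it defines a
common subsequence of $C_i$ and $C_j$, and has fewer than $r$ members. By maximality, every cell
under consideration lies in a run of the family or has its mate in one. These cells therefore
have total weight at most $r(R+2R)=3B/M$.

Altogether, $\omega(A_I)\le(3|I|+7p)B/M\le2355\,|I|B/M\le\epsilon|I|B/2$.
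\end{proof}

Suppose that some $j>u$ is aligned in the first half, and take the least such $j$. Let $i<u$ be
the largest index below $u$ that is aligned in the first half, with $i:=0$ if there is none.
Let $I:=\{i+1,\dots,j-1\}$. Since ownership respects the order, the cells owned by $A_I$ lie
in the first half, in blocks with indices from $i$ to $j$. There are at most $|I|+2$ such
blocks, and no element of $I$ is aligned in either half. By Claim~\ref{claim-sparse}, $I$ is a
sparse interval, and it contains $u$. Symmetrically, if some index below $v$ is aligned in the
second half, then $v$ lies in a sparse interval.

In the remaining case, no element of $I:=\{u,\dots,v\}$ is aligned in either half. The whole
ruler $Y_{uv}$ has $2n\le336|I|$ blocks, so $I$ is sparse by Claim~\ref{claim-sparse}.
\end{proof}

The hypothesis of Lemma~\ref{lem-ruler} will be met by means of the following result.

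\begin{theorem}[Joret~{\cite[Lemma 1]{J11}}]
\label{th-order}
If a graph has maximum degree $\Delta\ge1$ and $n\ge4\Delta(\Delta+1)$ vertices, then its
vertices can be numbered $1,\dots,n$ in polynomial time so that the numbers of adjacent vertices
differ by at least $n/(4\Delta(\Delta+1))$.
\end{theorem}

We can now give the reduction.

\begin{proof}[Proof of Theorem~\ref{th-main}]
Consider CNF formulas with three distinct variables in each clause and five occurrences of each
variable. Feige~\cite{F98} proved that, for some constant $\delta\in(0,1)$, it is $\NP$-hard to
tell whether such a formula is satisfiable or no assignment satisfies more than a
$\delta$-fraction of its clauses. Let $\varphi$ be a formula of one of these two kinds, with $k$
clauses. Put $\epsilon:=(1-\delta)/6$. We may assume that $k\ge\max\{56,1/\epsilon\}$.

Let $G$ have one vertex for each of the $n:=3k$ occurrences of literals in $\varphi$. Two
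vertices are adjacent if they belong to the same clause or are negations of each other. Then
$G$ has maximum degree at most $6$, and $\alpha(G)$ is the largest number of clauses that can be
satisfied together. By Theorem~\ref{th-order}, we can number the vertices so that
$|u-v|\ge n/168$ for every edge $uv$. Construct the rulers $X$ and $Y_{uv}$ as above, and let
$K:=\lceil12R/\epsilon\rceil$.

We define a prize network $\cN$ whose vertices are arranged in vertical columns, at integer
heights between $0$ and $2N$. There are four kinds of columns.
\begin{itemize}
\item The {\sl left column} has a vertex at each mark of $X$. Consecutive vertices are joined by
a fixed edge whose cost is $K+2$ times their difference in height. In addition, the two ends of
each odd cell are joined by a tariff edge, called a {\sl booth}. If the cell has weight $x$, its
booth has cost $Kx^{2}$ and prize $x^{2}+x$. The terminals $s$ and $t$ are the vertices of this
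column at heights $0$ and $N$.
\item The {\sl right column} has vertices at heights $0,1,\dots,N$. Consecutive vertices are
joined by a tariff edge of cost $K$ and prize $1$, called a {\sl meter}.
\item Between these two, in any order, there is a {\sl test column} for each edge $uv$ of $G$.
It has a vertex at each mark of $Y_{uv}$. Consecutive vertices are joined by a fixed edge whose
cost is $K+2$ times their difference in height.
\item Between any two successive columns of the above kinds, we insert $N+1$
{\sl free columns}. Each has vertices at heights $0,1,\dots,2N$. Consecutive vertices are joined
by a tariff edge of cost $0$ and prize $0$.
\end{itemize}
Finally, any two vertices at the same height in neighboring columns are joined by a tariff edge
of cost $0$ and prize $0$.

This describes a plane drawing in a rectangle, with the vertices of the left and right columns
on its vertical sides and the vertices of height $0$ on its bottom side. In particular, $\cN$ is
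$st$-planar. Its size, costs, and prizes are polynomial in $k$, and $U(\cN)=(K+2)N$.

\begin{claim}
\label{claim-gap}
The network $\cN$ has the following properties:
\begin{enumerate}[(a)]
\item if $\alpha(G)=k$, then $\lo(\cN)\ge N+kB$;
\item if $\alpha(G)\le\delta k$, then $\hi(\cN)\le N+(1-\epsilon)kB$.
\end{enumerate}
\end{claim}

\begin{proof}
For (a), let $S$ be a stable set of size $k$, and select all odd cells of the blocks $Z_i$ with
$i\in S$. We build a path $P$ that climbs through the cells of $X$ in order. It traverses a
selected cell by its booth, and any other cell by the meters at the same heights. Whenever it
has to change sides, including at the start and at the end, it makes a {\sl sweep} across the
rectangle. Let $y_1<\dots<y_p$ be the heights at which this happens. We have $p\le N+1$, and
each $y_j$ is $0$, $N$, or an end of a selected cell.

The sweeps are routed as follows. For an edge $uv$ with $u<v$, let $o_{uv}:=0$ if $u\notin S$.
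Otherwise $v\notin S$, and we let $o_{uv}:=N$. In both cases every $y_j+o_{uv}$ is a mark of
$Y_{uv}$. The $j$th sweep passes horizontally through the test column of $uv$ at that height.
Across a group of $N+1$ free columns, read from left to right, the sweeps must then all stay
level, all rise by $N$, or all descend by $N$. To rise, they move one per column, starting with
the highest. To descend, they do the same starting with the lowest. The sweeps are
vertex-disjoint, so $P$ is a path. It collects a prize equal to the length of each cell, plus
the weight of each selected cell. Hence $w(P)=N+kB$.

It remains to see that $P$ is payable. Use the lengths $c+w$. For a mark $y$ of $X$, let
$\tau(y)$ be the total length of the booths and meters of $P$ below height $y$. Each of these
edges has length at most $K+2$ times the height it spans, so
$$
|\tau(y)-\tau(y')|\le(K+2)|y-y'|.
$$
A vertex of $P$ at height $y$ in the left column is at distance $\tau(y)$ from $s$ along $P$.
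The same holds for a vertex of $P$ at height $y+o_{uv}$ in the test column of $uv$. Every path
of fixed edges lies in a single column. If it joins two vertices of $P$, it is therefore at
least as long as the subpath of $P$ between them. It follows that $P$ is shortest in $F\cup P$,
which proves (a).

For (b), let $P$ be a valid path. We use a standard fact: if four distinct vertices
$z_1,z_2,z_3,z_4$ appear in this cyclic order on the boundary of the rectangle, then every
$z_1z_3$-path meets every $z_2z_4$-path. It implies that $P$ visits the vertices of the left
column in order of increasing height. Indeed, if it visited $z$ before a lower vertex $z'$, its
disjoint subpaths from $s$ to $z$ and from $z'$ to $t$ would contradict this fact.

Let $e_1,\dots,e_q$ be the cells whose booths lie on $P$, from bottom to top, and let
$x_1,\dots,x_q$ be their weights. Deleting these booths splits $P$ into subpaths
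$P_0,\dots,P_q$. Let $g_j$ be the difference in height between the ends of $P_j$, and let $f_j$
be the number of meters on $P_j$. Then $\sum_j x_j^{2}+\sum_j g_j=N$. Comparing $P_j$ with the
fixed edges of the left column gives $Kf_j\le(K+2)g_j$. Moreover, $g_j\ge x_j^{2}\ge x_j$ for
$j\ge1$, since the cell after $e_j$ has the same length as $e_j$ and has no booth. So
$x_j+f_j\le g_j$ whenever $j\ge1$ and $f_j=0$. With $W:=\{j\ge1: f_j>0\}$, we obtain
\begin{equation}
\label{eq-prize}
w(P)=\sum_{j=1}^{q}(x_j^{2}+x_j)+\sum_{j=0}^{q}f_j
\le\left(1+\frac2K\right)N+\sum_{j\in W}x_j.
\end{equation}

Let $A$ consist of the cells $e_j$ with $j\in W$, except for the lowest one. We show that $A$
fits in every $Y_{uv}$. For $j\in W$, let $Q_j$ be the initial part of $P_j$ that goes from the
left column to the first vertex of $P_j$ in the right column. It meets the test column of $uv$;
let $h_j$ be the least height at which it does so.

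Let $i<j$ be consecutive elements of $W$. The paths $Q_i$ and $Q_j$ are disjoint, and $Q_j$
starts higher than $Q_i$. If $h_j<h_i$, we could follow $Q_j$ to the vertex at height $h_j$ of
the test column and then descend this column to the bottom side, without meeting $Q_i$. This
contradicts the fact above, so $h_i<h_j$. The subpath of $P$ between the vertices of the test
column at these two heights contains the booth of $e_j$. Since $P$ is valid,
$$
Kx_j^{2}\le(K+2)(h_j-h_i),
$$
and so $h_j-h_i\ge x_j^{2}/2$. Giving $e_j$ the cells of $Y_{uv}$ between $h_i$ and $h_j$ shows
that $A$ fits.

By Lemma~\ref{lem-ruler}, $\omega(A)\le(\delta+3\epsilon)kB$. The cell left out of $A$ has
weight at most $R\le\epsilon kB$. By~\eqref{eq-N} and the choice of $K$, we also have
$2N/K\le\epsilon kB$. Hence~\eqref{eq-prize} gives
$$
w(P)\le N+(\delta+5\epsilon)kB=N+(1-\epsilon)kB,
$$
which proves (b).
\end{proof}

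Let $\Theta:=N+kB$, and define the constants $\kappa:=K+2$ and $\lambda:=1-\epsilon/(6R+1)$.
Then $U(\cN)\le\kappa\Theta$ and $\lambda\Theta\ge1$. By~\eqref{eq-N}, $\Theta\le(6R+1)kB$.
So Claim~\ref{claim-gap} shows that $\lo(\cN)\ge\Theta$ if $\varphi$ is satisfiable, and that
$\hi(\cN)\le\lambda\Theta$ otherwise.

Let $\ell\ge1$ be an integer. Combine $\ell$ copies of $\cN$ by repeated use of
Lemma~\ref{lem-product}. The resulting prize network has $\sigma=k^{O(\ell)}$ edges, and its
costs and prizes are at most $k^{O(\ell)}$. Apply Lemma~\ref{lem-gate} to it with
$a:=\lceil(\kappa/\lambda)^{\ell}\rceil$. We get a planar instance of {\stack} in which
$\OPT\ge\sigma\Theta^{\ell}$ if $\varphi$ is satisfiable, while otherwise
$$
\OPT\le\sigma\left((\lambda\Theta)^{\ell}+2+\frac{2(\kappa\Theta)^{\ell}}{a}\right)
\le5\lambda^{\ell}\cdot\sigma\Theta^{\ell}.
$$
Any ratio smaller than $\lambda^{-\ell}/5$ thus distinguishes the two cases. The construction
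takes time $k^{O(\ell a)}$, which is $k^{O(C^{\ell})}$ for the constant $C:=2\kappa/\lambda$.

Taking for $\ell$ a large constant proves (i) for undirected networks. For (ii), take
$\ell:=\lfloor\log_{C}\log_2k\rfloor$, with $k$ large. The construction then takes time
$k^{O(\log k)}$, so $\log m=O(\log^{2}k)$. The gap is $\Omega((\log k)^{\gamma})$, where
$\gamma:=\log_{C}(1/\lambda)>0$. For large $k$ it exceeds $(\log m)^{\beta}$ with
$\beta:=\gamma/3$. A polynomial-time algorithm with this ratio would therefore distinguish the
two cases in time $k^{O(\log k)}$.

To obtain maximum degree $3$, replace every vertex by a path of fixed edges of cost $0$, and
attach the incident edges to distinct vertices of this path, in their cyclic order. Any vertices
on the paths replacing $s$ and $t$ can serve as terminals. The new graph is simple and planar.
For any tariffs, a shortest $st$-path of the old graph lifts to one of the new graph. Conversely,
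a shortest $st$-path of the new graph projects to a shortest walk, whose closed subwalks have
length $0$ and carry no revenue. So $\OPT$ is unchanged.

To obtain a directed instance, replace every edge by two opposite arcs of the same cost and
kind. This only doubles $m$. An undirected solution gives a directed one with the same revenue.
Conversely, let $(d,P)$ be a directed solution, and let $\pi(v)$ be the distance from $s$ to $v$
under $c+d$. Give each tariff edge of $P$ the tariff of the arc used by $P$, and give all other
tariff edges a sufficiently large tariff. Every edge $uv$ then has length at least
$|\pi(u)-\pi(v)|$, and $P$ has length $\pi(t)$. So $P$ is a shortest path of the undirected
graph, with the same revenue. Again $\OPT$ is unchanged, and the theorem follows.
\end{proof}

\end{document}
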